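# Epsilon-Greedy Exploration When the Clock Slips

Claude

*Autonomous unpublished manuscript*

## Abstract

The m-stage ε-greedy schedule of Rao and Narasimhan uses the timestep to decide when to stop exploiting, and learns a deterministic chain of $m$ tasks in $O(m\log m)$ episodes. We ask what this reliance on the clock costs when actions occasionally have no effect. For every fixed stall probability, the optimal number of episodes becomes $\Theta(m^{3/2})$, and we determine its exact leading constant. A schedule fixed in advance attains this constant, and no feedback between episodes improves it. Feedback within an episode does help. If the exploration switch may look at the state $r$ times per episode, there is a sharp threshold of order $m^{1+2^{-(r+1)}}$, and $\log_2\log_2 m-O(1)$ looks are necessary and sufficient for linear cost. The unmodified m-stage schedule has the optimal order among clock-based rules, both for independent stalls and in the worst case over all timing noise, where the order is $m^2$.

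## Introduction

An agent facing a long sequence of tasks should exploit on the tasks it has mastered and explore on the first one it has not. If it starts exploring too early, it dies before reaching anything new. If it starts too late, it repeats an old mistake.

Rao and Narasimhan time this switch with the clock. Their m-stage ε-greedy schedule anneals early timesteps before late ones, and their analysis gives a bound of $O(m\log m)$ episodes for $m$ tasks of fixed length. That analysis is deterministic, so the timestep tells the agent exactly where it is. A footnote suggests that stochastic environments behave similarly, and in their LavaWorld experiments each action fails to move the agent with probability 0.01.

Such stalls do not change the optimal policy. They do, however, spread the arrival time at the $k$th task over about $\sqrt k$ steps. A schedule could try to compensate with smooth ramps, repeated bursts, correlated coins, or adaptation to the agent's progress.

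In this paper we show that none of these improves on a single well-placed switch, even in the leading constant. With $A$ actions, tasks of length $n$ and stall probability $p$, the optimal number of episodes is

$$(1+o(1))\,\tfrac23\sqrt{2\pi pn}\,\Big(1-\frac1A\Big)(A^n-1)\,m^{3/2}. \tag{1}$$

We then determine how much information about the state removes this penalty. One look per episode lowers the exponent to $5/4$, two looks lower it to $9/8$, and so on. Finally, we prove that the original m-stage schedule succeeds in $O(m^2)$ episodes however the stalls within an episode are correlated, and that this order is optimal.

## Related Work

The closest work is that of Rao and Narasimhan, from whom we take the schedule, the learner and the chain. Liu and Brunskill (2019) and Dann et al. (2022) give conditions under which undirected exploration is efficient. They analyze given exploration rules, whereas we optimize over all ways of timing random actions.

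Several algorithms follow one policy up to a chosen timestep and then switch to another. Examples are the algorithms behind the effective horizon (Laidlaw, Russell, and Dragan 2023; Laidlaw et al. 2024) and jump-start reinforcement learning (Uchendu et al. 2023). Pîslar et al. (2022) distinguish *blind* switching, which ignores the state, from *informed* switching, and compare them empirically. We use their terminology. To our knowledge, the cost of blind switching under timing noise has not been determined before, nor has the trade-off between the two extremes.

Approaching a target in stages, each reducing the remaining distance to roughly its square root, is an idea from multistage sampling. Bartroff (2006) uses it to control the overshoot of a Brownian motion, and our Lemmas 2 and 3 adapt it to the probability of landing exactly on a target. Doubly logarithmic thresholds also arise when policy changes *between* episodes are limited (Qiao et al. 2022). Here such changes are free.

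## Background

We use the tabular Q-learner of Rao and Narasimhan. The table starts at zero. After each episode, its transitions $(s,a,\rho,s')$ are replayed in reverse order with the update

$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(\rho+V(s')\big),\qquad V(s)=\max_aQ(s,a).$$

Returns are undiscounted, $0<\alpha<1$, and terminal states have value zero. A *greedy* step takes an action maximizing $Q$, with ties broken in a fixed order. An *exploratory* step takes a uniformly random action. A schedule $\epsilon(h,t)$ makes step $t$ of episode $h$ exploratory with probability $\epsilon(h,t)$, independently across steps.

**Definition 1** (m-stage schedule; Rao and Narasimhan). Let episodes have $T=mL$ steps, and divide $H=mB$ episodes into stages $i=0,\dots,m-1$ of $B$ episodes each. During stage $i$, $\epsilon$ is 0 on steps $1,\dots,iL$ and 1 after step $(i+1)L$. On the $L$ steps in between, it decreases linearly from 1 to 0 over the episodes of the stage.

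We call the first $\lfloor B/2\rfloor$ episodes of a stage *early*. In an early episode of stage $i$, every step after $iL$ has $\epsilon\ge1/2$.

## r-Look Exploration

The greedy policy always sees the state. We limit only the information used to decide whether to follow it.

**Definition 2** ($r$-look rule). An $r$-look rule decides before each step whether that step is greedy or exploratory. It may use the clock, private randomness, the full record of earlier episodes, and at most $r$ *looks* in the current episode. A look reveals the current state, and the rule chooses when to take it. The rule receives no other information about the current episode. It is *blind* if $r=0$, and *open-loop* if it uses nothing about earlier episodes except their number.

Every schedule $\epsilon(h,t)$ is blind and open-loop. Blind rules also include random switching times, bursts of random length, and schedules retuned after every episode.

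## Environments

### The Stalling Chain

We add the stalls of LavaWorld to the chain used in Rao and Narasimhan's lower bound.

**Definition 3** (stalling chain). The states are $0,\dots,mn$ and a dead state. Episodes start at 0, and $mn$ and the dead state are terminal. Each other state has one *correct* action among $A\ge2$. Each step independently *stalls* with probability $p\in(0,1)$, leaving the state unchanged and paying nothing. Otherwise the step is a *move*. A correct move goes from $s$ to $s+1$ and pays 1 if $n$ divides $s+1$, which completes a task. A wrong move leads to the dead state. All other rewards are zero.

Write $u=1-p$. Episodes have $T=mL$ steps for a fixed integer $L>n/u$, so the optimal policy normally has time to finish. As in Rao and Narasimhan's lower bound, the greedy policy does not guess unknown actions correctly: the first action in the tie-breaking order is wrong in every state. Remark 1 treats random tie-breaking.

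### Arbitrary Timing

More generally, a *timing law* is any distribution for the set of stalled steps in $\{1,\dots,T\}$ that leaves at least $mn$ moves with probability at least $1/2$. The set is drawn afresh in each episode, independently of the agent. This allows long freezes and speeds that vary between episodes. General timing laws appear only in Proposition 5.

## Theoretical Analysis

The *frontier* $K_h$ is the largest number of tasks completed in any one of the first $h$ episodes. The chain is *learned* when $K_h=m$. By Lemma 1 below, this is exactly when the greedy policy becomes optimal.

We fix $n,A,p,L$ and let $m\to\infty$. Positive constants $c,C$ may depend on these parameters and change from line to line. They depend on $r$ or $\eta$ only where those are declared fixed.

Let $\varphi$ be the standard normal density, and put

$$q=A^{-n},\qquad \beta_r=2^{-(r+1)},\qquad g(\beta)=\max_{z\in\mathbb R}\int_0^\infty x^{-\beta}\varphi(x-z)\,dx .$$

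For $0<\beta<1$ the maximum exists, because the integral is continuous in $z$ and vanishes as $z\to\pm\infty$. Define

$$v_0=(2\pi p)^{-1/2},\qquad v_r=v_{r-1}\,p^{-\beta_r}g(\beta_{r-1}),$$

$$H_r=\frac{(1-1/A)(A^n-1)\,n^{\beta_r}}{(1+\beta_r)\,v_r}\;m^{1+\beta_r}.$$

Thus $H_0$ is the leading term of (1). Our first two statements show that $H_r$ is a sharp threshold.

**Proposition 1.** *Fix $r\ge0$ and $\eta\in(0,1)$. Every $r$-look rule learns the stalling chain within $(1-\eta)H_r$ episodes with probability $O(1/m)$.*

**Proposition 2.** *Fix $r\ge0$ and $\eta\in(0,1)$. Some open-loop $r$-look rule learns the stalling chain within $(1+\eta)H_r$ episodes with probability $1-m^{-\omega(1)}$. For $r=0$ it is a schedule $\epsilon(h,t)\in\{0,1\}$, nonincreasing in $h$ and nondecreasing in $t$.*

The next statement lets the number of looks grow with $m$.

**Proposition 3.** *There are $c,C$ independent of $r$ such that every $r$-look rule learns the stalling chain within $cm^{1+\beta_r}$ episodes with probability at most $1/2$, while some $r$-look rule learns it within $Cm^{1+\beta_r}$ episodes with probability $1-e^{-\Omega(m)}$. Hence $O(m)$ episodes suffice if and only if $r\ge\log_2\log_2m-O(1)$.*

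The last two statements concern the schedule of Definition 1.

**Proposition 4.** *With $H\ge Cm^{3/2}$, the m-stage schedule learns the stalling chain with probability $1-m^{-\omega(1)}$.*

**Proposition 5.** *With $H\ge Cm^2$, the m-stage schedule learns the chain under every timing law with probability at least $1-e^{-m}$. There is a timing law under which every blind rule learns it within $cm^2$ episodes with probability at most $1/2$.*

We first describe the learner, then solve an aiming problem for a random walk, and then reduce every exploration rule to that problem.

**Lemma 1.** *For any pattern of stalls, if the frontier is $k$, then the greedy action at a nonterminal state $s$ is correct exactly when $s<kn$.*

*Proof.* Let $\rho_s$ be the reward for the correct move at $s$. We claim that the updates preserve three properties:

- Each row $Q(s,\cdot)$ is either zero, or nonnegative with a strict maximum at the correct action.
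- $V(s)\le\rho_s+V(s+1)$.
- No value $V(s)$ ever decreases.

A correct move raises the correct entry toward $\rho_s+V(s+1)$ without passing it. A stall with the correct action changes nothing. A wrong move shrinks a wrong entry toward zero. A stall with a wrong action moves its entry toward $V(s)$, and since $\alpha<1$ that entry stays strictly below $V(s)$ when $V(s)>0$. This proves the claim.

Rows with $s\ge kn$ are zero, since no reward has been collected from those states. The reverse replay of the first episode to reach $kn$ makes $V(kn-1),\dots,V(0)$ positive in turn. ∎

This is the only property of the learner that the propositions use. It also holds with discounting if stalls are omitted from the replay, since wrong actions then keep value zero.

**The aiming problem.** Let $Y_N$ be the sum of the first $N$ terms of an i.i.d. Bernoulli($u$) sequence. An *$r$-look plan* chooses times $N_1\le\dots\le N_r\le\tau$, each as a function of the values of $Y$ at the preceding ones. Let $W_r(d)$ be the supremum of $P(Y_\tau=d)$ over such plans. Then $W_r(d)=0$ for $d<0$, and by independence of increments,

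$$W_0(d)=\sup_NP(Y_N=d),\qquad W_r(d)=\sup_N\mathbb E\,W_{r-1}(d-Y_N). \tag{2}$$

We use the local limit theorem (Petrov 1975, Chapter VII): with $\sigma_N^2=Npu$,

$$\sup_{x\in\mathbb Z}\big|\sigma_NP(Y_N=x)-\varphi((x-uN)/\sigma_N)\big|\to0\quad\text{as }N\to\infty. \tag{3}$$

For integers $x\ge0$, $P(Y_N=x)$ is positive exactly when $N\ge x$. So (3) gives

$$P(Y_N=x)\le C(1+x)^{-1/2}\quad\text{for all }N, \tag{4}$$

$$P(Y_N=x)\ge c(1+x)^{-1/2}\quad\text{if }N\ge x\text{ and }|uN-x|\le L\sqrt{1+x}. \tag{5}$$

**Lemma 2.** *For all $r,d\ge0$, we have $W_r(d)\le C(1+d)^{-\beta_r}$, and some $r$-look plan has $P(Y_\tau=d)\ge c(1+d)^{-\beta_r}$. The constants are independent of $r$.*

*Proof.* For $r=0$, use (4) and (5) with $\tau=\lceil d/u\rceil$. Suppose the bounds hold for $r-1$ with constants $C_{r-1},c_{r-1}$. Write $\beta=\beta_{r-1}=2\beta_r$ and $D=d-Y_N$.

For the upper bound, there is $C_*\ge1$ such that for all $N$ and $y\ge1$,

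$$P(1\le1+D\le y)\le ay,\qquad\text{where } a=C_*(1+d)^{-1/2}.$$

This is trivial for $y>\sqrt{1+d}$. For smaller $y$, the event involves at most $y$ values $x$ of $Y_N$, each with $1+x\ge(1+d)/2$, and (4) applies. Therefore

$$\mathbb E\big[(1+D)^{-\beta};D\ge0\big]\le\int_0^\infty\beta y^{-\beta-1}\min(1,ay)\,dy=\frac{a^\beta}{1-\beta}.$$

By (2) we may take $C_r=C_{r-1}C_*^\beta/(1-\beta)$. These constants are bounded because $\sum_r\beta_r<\infty$.

For the lower bound, put $z=2^r$ and take the first look at $N=\max\big(0,\lfloor(d-z\sqrt d)/u\rfloor\big)$. If $N=0$, then $0\le D\le z\sqrt d+1$. Otherwise $\mathbb ED\in[z\sqrt d,z\sqrt d+1]$ and $\operatorname{Var}D\le d$, so Chebyshev's inequality applies. In both cases,

$$P\big(1\le1+D\le3z\sqrt{1+d}\big)\ge1-z^{-2}.$$

Continuing with the $(r-1)$-look plan for $D$ gives $c_r=c_{r-1}(1-4^{-r})(3\cdot2^r)^{-2^{-r}}$. The infinite product of these factors is positive. ∎

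The next lemma gives the exact constant. It also shows that an optimal plan hits nearby targets equally well, which is why a rule does not need to know the frontier.

**Lemma 3.** *Fix $r$. As $d\to\infty$, $W_r(d)\sim v_rd^{-\beta_r}$. Moreover, there are $r$-look plans $\tau_{r,d}$ such that*

$$P(Y_{\tau_{r,d}}=d+y)\ge(v_r-o(1))\,d^{-\beta_r} \tag{6}$$

*uniformly over integers $|y|\le f(d)$, for any $f(d)=o(d^{\beta_r})$.*

*Proof.* Let $r=0$. Only $N\ge d$ matters. By (3), $P(Y_N=d)=o(d^{-1/2})$ uniformly when $|uN-d|>d^{2/3}$. For the remaining $N$ we have $\sigma_N^2\sim pd$, so $P(Y_N=d)\le(v_0+o(1))d^{-1/2}$. The plan $\tau_{0,d}=\lceil d/u\rceil$ satisfies (6), again by (3).

Now let $r\ge1$ and $\beta=\beta_{r-1}$. For any sequence $N=N(d)$, put $D=d-Y_N$, $R=D/\sqrt{pd}$ and $z_d=\mathbb ER$. Then $\operatorname{Var}R=1-z_d\sqrt{p/d}$. Pass to a subsequence on which $z_d\to z\in[-\infty,\infty]$. If $z$ is finite, $R$ converges in law to $\mathcal N(z,1)$. Otherwise $\operatorname{Var}R=o(z_d^2)$, so $|R|\to\infty$ in probability.

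Fix $\delta>0$ and consider $(pd)^{\beta/2}\,\mathbb EW_{r-1}(D)$. By (4) and Lemma 2, the event $0\le R\le\delta$ contributes at most

$$Cd^{(\beta-1)/2}\sum_{0\le x\le\delta\sqrt{pd}}(1+x)^{-\beta}\le C\delta^{1-\beta}+o(1).$$

On $R>\delta$, induction gives $(pd)^{\beta/2}W_{r-1}(D)=(v_{r-1}+o(1))R^{-\beta}$ uniformly. The function $x^{-\beta}\mathbf 1_{x>\delta}$ is bounded, has one discontinuity, and vanishes at infinity. So this event contributes at most $v_{r-1}g(\beta)+o(1)$. Letting $\delta\to0$ in (2) gives $W_r(d)\le(v_r+o(1))d^{-\beta_r}$.

For (6), let $z$ attain $g(\beta)$ and look at $N=\max\big(0,\lfloor(d-z\sqrt{pd})/u\rfloor\big)$. Then follow $\tau_{r-1,D}$ if $D\ge0$, and stop otherwise. On $\delta\le R\le1/\delta$ we have $f(d)=o(D^\beta)$ uniformly. By induction, the left side of (6) is at least

$$(v_{r-1}-o(1))(pd)^{-\beta/2}\,\mathbb E\big[R^{-\beta};\ \delta\le R\le1/\delta\big].$$

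Let $d\to\infty$ and then $\delta\to0$. ∎

A general rule can interleave greedy steps, exploratory steps and looks in any order. We now bound all such rules by the aiming problem. Define

$$\lambda_r(k)=\sum_{j\ge0}A^{-j}\,W_r(kn-j).$$

To *follow a plan* in an episode means to take its looks, play greedily through step $\tau$, and explore afterward.

**Lemma 4.** *Condition on the earlier episodes, let the frontier be $k$, and let $1\le i\le m-k$.*

*(a) Under any $r$-look rule, the frontier gains at least $i$ in the next episode with probability at most $q^i\lambda_r(k)$.*

*(b) In an episode of unlimited length that follows a plan $\tau$, this probability is at least $q^i\sum_{j\ge0}A^{-j}P(Y_\tau=kn-j)$.*

*Proof.* (a) Condition also on the rule's private randomness. Consider a phantom episode with the same stalls, in which every move advances the state by one, whatever action is taken. Run the rule on it, extending the rule arbitrarily, within its budget of looks, to inputs that cannot really occur. The two episodes agree until the real one ends. The phantom episode is independent of the actions drawn on exploratory steps.

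Let $d=kn$, and let $E_j$ be the event that phantom move $d+1$ is the $(j+1)$th exploratory move. By Lemma 1, a gain of $i$ requires moves $d+1,\dots,d+in$ to be exploratory. So some $E_j$ must occur, and $j+in$ random actions must be correct. The probability is thus at most $q^i\sum_jA^{-j}P(E_j)$.

It remains to show that $P(E_j)\le W_r(d-j)$. Generate the stalls from two independent Bernoulli sequences, one consumed by greedy steps and the other by exploratory steps. This does not change the law of the episode. Condition on the second sequence, and let $Y_N$ count the moves among the first $N$ greedy steps. A look taken after $N$ greedy steps now reveals $Y_N$ plus a known quantity.

Between looks the rule is deterministic. So at the start, and after each look, we can compute whether another look or the $(j+1)$th exploratory move comes next, and after how many greedy steps. Define a plan for $Y$ that looks at that time in the first case and stops at that time in the second. If neither ever comes, it stops at once. This plan uses at most $r$ looks, and on $E_j$ it stops with $Y_\tau=d-j$.

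(b) If $Y_\tau=kn-j$, all greedy moves are made from states below $kn$, so they are correct. The next $j+in$ moves are exploratory, and are all correct with probability $A^{-j}q^i$. ∎

The terms of $\lambda_r(k)$ with $j>kn/2$ sum to at most $2A^{-kn/2}$. Applying Lemmas 2 and 3 and dominated convergence to the other terms gives

$$\lambda_r(k)\le C(1+k)^{-\beta_r}\quad\text{uniformly in }r, \tag{7}$$

$$\lambda_r(k)\sim b\,k^{-\beta_r}\quad\text{for fixed }r,\qquad b=\frac{v_rn^{-\beta_r}}{1-1/A}. \tag{8}$$

In the next three proofs, write $\beta=\beta_r$ and $\theta=bq/(1-q)$. Then $H_r=m^{1+\beta}/((1+\beta)\theta)$.

**Proof of Proposition 1.** We use a drift argument with the potential $\Phi(k)=\max(k,k_0)^{1+\beta}/(1+\beta)$. By Lemma 4(a), its expected increase in one episode from frontier $k$ is at most

$$\lambda_r(k)\sum_{i\ge1:\ k+i>k_0}q^i(k+i)^\beta. \tag{9}$$

Without the restriction $k+i>k_0$, this tends to $\theta$ as $k\to\infty$, by (8). So (9) is at most $(1+\eta)\theta$ outside a finite set of $k$ that does not depend on $k_0$. Choose the constant $k_0$ large enough that the same bound holds on this finite set.

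The conditional second moment of the increase is at most

$$\lambda_r(k)\sum_{i\ge1}q^ii^2(k+i)^{2\beta}\le Cm^\beta.$$

Let $H=\lfloor(1-\eta)H_r\rfloor$. The conditional expected increases over $H$ episodes sum to at most $(1-\eta^2)\Phi(m)$. If $K_H=m$, the martingale part of $\Phi(K_H)$ is therefore at least $\eta^2\Phi(m)-\Phi(0)=\Omega(m^{1+\beta})$. Its variance is at most $CHm^\beta=O(m^{1+2\beta})$. Chebyshev's inequality bounds the probability by $O(1/m)$. ∎

For the upper bounds in Propositions 2–4 we may treat episodes as unlimited in length, with the m-stage schedule exploring after step $T$. Indeed, since $uL>n$, the first $T$ steps contain $mn$ moves except with probability $e^{-\Omega(m)}$, and each proof relies on only polynomially many episodes.

**Proof of Proposition 2.** Put $m_0=\lceil\sqrt m\rceil$ and $w=\lceil\ln^2m\rceil$. The rule has two phases.

First, for each $k=0,\dots,m_0-1$ in turn, follow the plan of Lemma 2 for target $kn$ during $\lceil m^\beta\rceil$ episodes. While the frontier is $k$, each such episode advances it with probability at least $cm^{-\beta/2}$, by Lemma 4(b). So the frontier reaches $m_0$ with probability $1-m^{-\omega(1)}$. This phase uses $o(H_r)$ episodes.

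Second, for each $k=m_0,m_0+w,m_0+2w,\dots$ below $m$, run a stage that follows $\tau_{r,kn}$ during

$$B_k=\big\lceil(1+\eta/2)\,wk^\beta/\theta\big\rceil$$

episodes. These numbers sum to $(1+\eta/2+o(1))H_r$.

Suppose the frontier is at least $k$ when this stage starts. While it equals some $k'<\min(k+w,m)$, apply (6) with $y=(k'-k)n-j$ for $0\le j\le w$. This is allowed because $k\ge\sqrt m$, so $|y|\le nw=O(\ln^2k)$. By Lemma 4(b), each episode gains at least $i$ with probability at least $\mu q^i$, for all $1\le i\le m-k'$. Here $\mu=(1-o(1))bk^{-\beta}$, uniformly over the stages.

Let $S$ be a sum of $B_k$ independent nonnegative integer variables $X$ with $P(X\ge i)=\mu q^i$ for $i\ge1$. By coupling, the stage fails to reach $\min(k+w,m)$ with probability at most $P(S<w)$. We have

$$\mathbb ES\ge(1+\eta/2-o(1))w,\qquad B_k\,\mathbb EX^2=O(w).$$

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the standard lower-tail bound

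$$P(S\le\mathbb ES-y)\le\exp\!\big(-y^2/(2B_k\mathbb EX^2)\big).$$

Hence $P(S<w)=e^{-\Omega(w)}$, and a union bound over the stages proves the claim. For $r=0$, the switching times $\lceil kn/u\rceil$ increase through both phases, which gives the stated monotonicity. ∎

**Proof of Proposition 3.** Take $k_0=0$ in (9). By (7), the drift is bounded by a constant independent of $r$. Markov's inequality gives $P(K_H=m)\le CH/m^{1+\beta}$, which is the lower bound.

For the upper bound, follow in each episode the plan of Lemma 2 for target $kn$, where $k$ is the current frontier. Until the chain is learned, each episode advances the frontier with probability at least $cm^{-\beta}$. A Chernoff bound shows that $Cm^{1+\beta}$ episodes suffice with probability $1-e^{-\Omega(m)}$.

Finally, $m^{\beta_r}=O(1)$ exactly when $2^r=\Omega(\log m)$. ∎

**Proof of Proposition 4.** Let $B\ge C\sqrt m$. We use only the first $B'=\lfloor C\sqrt m/2\rfloor$ episodes of each stage, since the others cannot lower the frontier. These episodes are early, so in stage $i$ each advances frontier $k$ with probability at least

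$$(2A)^{-n}P(Y_{iL}=kn). \tag{10}$$

Assign each $k\in\{0,\dots,m-1\}$ to stage $\lceil kn/(uL)\rceil$, which is at most $m-1$. Each stage receives at most $L$ consecutive values.

Consider a stage $i<\sqrt m$. For the values assigned to it, (5) bounds (10) below by $cm^{-1/4}$. If the frontier has passed all values assigned to earlier stages, a Chernoff bound shows that it passes these too, except with probability $e^{-\Omega(m^{1/4})}$.

Group the remaining stages into blocks of between $w$ and $2w$ consecutive stages, where $w=\lceil\ln^2m\rceil$. For any stage $i$ in a block and any $k$ assigned to that block, $|uiL-kn|\le2wL$ and $kn=\Omega(\sqrt m)$. So (5) applies for large $m$, and (10) is at least $cm^{-1/2}$. The block has at least $wB'$ usable episodes and needs at most $2wL$ advances. For large $C$ it fails with probability $e^{-\Omega(w)}$. A union bound finishes the proof. ∎

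Under a general timing law there is no local limit theorem, and we cannot say in advance which stage will learn which task. Instead we track the probability that the agent has already passed the frontier when exploration begins.

**Proof of Proposition 5.** Let $G$ be the event that the stall pattern leaves at least $mn$ moves. For $k<m$, let $t_k$ be the step at which the pattern places move $kn+1$. Define

$$F(k,i)=P(G,\ t_k\le iL),\qquad i=0,\dots,m,$$

and interpolate linearly in $i$. Then $F$ is nonincreasing in $k$, with $F(k,0)=0$ and $F(k,m)=P(G)\ge1/2$.

Consider an early episode of stage $i$ with frontier $k$. Suppose $G$ holds and $iL<t_k\le(i+1)L$. All moves through step $iL$ are then greedy and correct, and at most $L+n$ further correct moves complete the next task. With $a=(2A)^{-(L+n)}$, the probability of an advance is therefore at least

$$a\,\big(F(k,i+1)-F(k,i)\big).$$

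Put $B'=\lfloor B/2\rfloor$ and number the early episodes $e=0,\dots,mB'-1$. Let $k_e$ be the frontier before episode $e$, let $I_e$ indicate an advance in it, and let $\pi_e$ be the probability of that advance given the past. If the chain is not learned, every $k_e$ is below $m$, and

$$\frac1{aB'}\sum_e\pi_e\ \ge\ \sum_e\Big[F\Big(k_e,\frac{e+1}{B'}\Big)-F\Big(k_e,\frac e{B'}\Big)\Big]\ \ge\ \frac12 .$$

The last step telescopes, using $k_{e+1}\ge k_e$ and the monotonicity of $F$ in $k$. Failure also implies $\sum_eI_e<m$.

Since $e^{x/2}\big(1-(1-e^{-1})x\big)\le1$ on $[0,1]$, the running products of $\exp(\pi_e/2-I_e)$ form a supermartingale. By Markov's inequality, the failure probability is at most $\exp(m-aB'/4)$. This is at most $e^{-m}$ once $B'\ge8m/a$.

For the lower bound, let exactly the first $Z$ steps stall, with $Z$ uniform on $\{0,\dots,m\}$. This is a timing law because $L\ge n+1$. Given the past and its private randomness, a blind rule explores on a fixed set $\Gamma$ of steps.

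Let the frontier be $k$ and put $d=kn$. An advance requires the step $t=Z+d+1$ to lie in $\Gamma$, and the $d$ moves just before it to be correct. Split the $m+1$ possible values of $t$ into $\lceil(m+1)/(d+1)\rceil$ intervals of at most $d+1$ values. If $t$ is the $(j+1)$th element of $\Gamma$ in its interval, then at least $j$ of those $d$ moves are exploratory. So a gain of at least $i$ has probability at most

$$\frac{q^i}{m+1}\Big\lceil\frac{m+1}{d+1}\Big\rceil\sum_{j\ge0}A^{-j}\le\frac{4q^i}{k+1}.$$

The expected increase of $K_h^2$ per episode is thus at most $\sum_{i\ge1}8q^i(k+i)/(k+1)\le C$. Hence $P(K_H=m)\le CH/m^2$. ∎

**Remark 1** (random tie-breaking). With uniformly random ties, the greedy policy itself explores the zero rows of the chain. A small distracting reward restores the lower bound $\Omega(m^{1+\beta_r})$ for each fixed $r$. Let a wrong move from the first state of any task pay a small $\rho>0$.

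The first move ever made from state $kn$ uses a uniform action, so it collects this reward with probability at least $1/2$. If it does, then until the task is completed, the correct entry at $kn$ can rise only through stalls. As in Lemma 1, it stays strictly below the row maximum. Completing the task now requires move $kn+1$ to be exploratory, and the proof of Lemma 4(a) bounds the probability of completion in each episode by $\lambda_r(k)$.

Thus each $k\in[m/2,m)$ holds the frontier for $\Omega(m^{\beta_r})$ episodes with conditional probability at least $1/4$. By a Chernoff bound, the total is $\Omega(m^{1+\beta_r})$ with probability $1-e^{-\Omega(m)}$.

## Discussion

The near-linear guarantee for m-stage ε-greedy depends on an exact clock. Any fixed stall probability raises the exponent to $3/2$, and correlated stalls can raise it to 2. Every blind rule pays these prices, and the m-stage schedule matches both up to constants. Under independent stalls, complete knowledge of the agent's progress does not even improve the leading constant, whereas one look within each episode saves a factor of order $m^{1/4}$.

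Our lower bounds concern the timing of uniformly random actions, and do not constrain directed methods such as optimism. The results are also asymptotic, and we report no simulations. In a LavaWorld episode of 300 steps with $p=0.01$, the number of stalls has a standard deviation below two, so we expect the effect to matter mainly in longer or noisier environments.

Future work could determine the crossover to the deterministic regime when $p$ tends to zero with $m$. It would also be useful to know the value of noisy looks, such as a learned estimate of how far the agent has progressed.

## References

Bartroff, J. 2006. Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis* 25. arXiv:1105.2322.

Dann, C.; Mansour, Y.; Mohri, M.; Sekhari, A.; and Sridharan, K. 2022. Guarantees for epsilon-greedy reinforcement learning with function approximation. In *ICML*. arXiv:2206.09421.

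Laidlaw, C.; Russell, S.; and Dragan, A. 2023. Bridging reinforcement learning theory and practice with the effective horizon. In *NeurIPS*. arXiv:2304.09853.

Laidlaw, C.; Zhu, B.; Russell, S.; and Dragan, A. 2024. The effective horizon explains deep RL performance in stochastic environments. In *ICLR*.

Liu, Y.; and Brunskill, E. 2019. When simple exploration is sample efficient: Identifying sufficient conditions for random exploration to yield PAC RL algorithms.

Petrov, V. V. 1975. *Sums of Independent Random Variables*. Springer.

Pîslar, M.; Szepesvari, D.; Ostrovski, G.; Borsa, D.; and Schaul, T. 2022. When should agents explore? In *ICLR*. arXiv:2108.11811.

Qiao, D.; Yin, M.; Min, M.; and Wang, Y.-X. 2022. Sample-efficient reinforcement learning with loglog(T) switching cost. In *ICML*. arXiv:2202.06385.

Rao, R.; and Narasimhan, K. m-Stage epsilon-greedy exploration for reinforcement learning.

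Uchendu, I.; et al. 2023. Jump-start reinforcement learning. In *ICML*. arXiv:2204.02372.
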